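# Tree motif feedback and the limits of local prediction in nonlinear recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a network's wiring must be known to predict its response? For linear nodes and weak enough coupling, Hu et al. expressed the population response as a feedback loop whose gains are chain motif cumulants. We remove both restrictions. For nodes with any Lipschitz nonlinearity and a common bounded input, the response satisfies an exact feedback equation in the cumulants of converging trees. The expansion converges at every finite time and every coupling strength $g$, defined as the largest absolute row sum of the connectivity. Its remainder bound does not depend on network size.

For firing-rate networks that are exponentially stable at rate $\gamma$, trees with $\epsilon^{-1-O(g/\gamma)}$ edges give the response within $O(\epsilon)$ at all times. For threshold-linear nodes with signed weights, $\epsilon^{-1-\Omega(g/\gamma)}$ edges are necessary in the worst case, even when motifs of every shape are counted. We prove this for $g\le 1/2$ with $\gamma=1-g$, and for $g\ge2$ with $\gamma\le1/2$ when enough transient amplification is allowed.

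## I. Introduction

Small connectivity patterns, or motifs, can often be measured in networks whose full wiring is out of reach. It is therefore useful to know which collective properties they determine, and how large they must be to do so. We study this question for the population response to a time-dependent signal.

Consider $N$ nodes with real weights $W_{ij}$ from $j$ to $i$. Each node passes its total input through a nonlinearity $\phi$ and then a temporal filter $h$:

$$
x(t)=\int_0^t h(t-t')\,\phi\big(u(t')\mathbf 1+Wx(t')\big)\,dt',\qquad y(t)=\langle x(t)\rangle . \tag{1}
$$

Here $\langle\cdot\rangle$ is the average over nodes. We assume throughout that:

- $\phi$ is 1-Lipschitz;
- $u$ is bounded and measurable, with $|\phi(u)|\le1$;
- $H(\sigma)=\int_0^\infty|h(t)|e^{-\sigma t}dt$ is finite for some $\sigma\ge0$.

Vector norms are maximum norms. The *coupling* is $\|W\|=\max_i\sum_j|W_{ij}|$. We let $g>0$ be a bound on it, and make no other structural assumption on $W$.

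For $\phi(v)=v$, the main theorem of Hu et al. [1] gives the transfer function from $u$ to $y$:

$$
G(s)=\frac{\hat h(s)}{1-\sum_{n\ge1}\kappa_n\hat h(s)^n}
\qquad\text{if }\ |\hat h(s)|\,\rho(\Theta W\Theta)<1 . \tag{2}
$$

Here $\rho$ is the spectral radius and $\Theta=I-\mathbf 1\mathbf 1^{\mathsf T}/N$. The numbers $\kappa_n=\langle W(\Theta W)^{n-1}\mathbf 1\rangle$ are the chain motif cumulants of [2], with the factor $N^n$ absorbed. Nonlinear nodes are left as an open direction in [1].

Trees are known to replace chains in nonlinear systems. Ocker et al. [3] derived perturbative diagrammatic expansions for spiking networks. Maquera [4] obtained a tree expansion for weakly coupled circle maps, justified to second order, with convergence left open. Jabin, Poyato and Soler [5] showed that the full family of tree observables controls mean-field limits. For dense graphs, tree densities determine the tree distance and the outputs of message passing networks [6,7], by compactness arguments that give no rate. We know of no earlier result that determines the motif order needed for a nonlinear recurrent network.

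We find that (i) the loop (2) extends to every network of the form (1), with one feedback link per converging tree (Theorem 1); (ii) for stable firing-rate networks, one truncation order works at all times (Theorem 2a); and (iii) for threshold-linear nodes, at both weak and strong coupling, the worst-case order is a power of the inverse accuracy with exponent $1+\Theta(g/\gamma)$ (Theorem 2b).

The proofs borrow several ideas. Assigning a separate budget to each level of accuracy comes from multilevel algorithms for nested expectations [8,9]. Discarding the remote past is the fading memory principle [10]. The lower bounds use the degree of the parity function [11], the min-sum gate of iterative decoding [12], and a variant of an operator of Mityagin and Semenov [13].

## II. Network response determined by tree motif cumulants

A *converging tree* $T$ is a rooted tree with all edges directed toward the root, and $|T|$ is its number of edges. Write $\bullet$ for the single vertex, and $[T_1,\dots,T_k]$ for the tree whose root receives edges from the roots of $T_1,\dots,T_k$. With entrywise products, set $\xi_\bullet=\zeta_\bullet=\mathbf 1$ and

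$$
\xi_{[T_1,\dots,T_k]}=\prod_a W\xi_{T_a},\qquad
\zeta_{[T_1,\dots,T_k]}=\prod_a\begin{cases}W\mathbf 1,&T_a=\bullet,\\ W\Theta\zeta_{T_a},&T_a\ne\bullet.\end{cases}
$$

The *motif moment* is $\mu_T=\langle\xi_T\rangle$, and the *motif cumulant* is $\kappa_T=\langle\zeta_T\rangle$. For a chain with $n$ edges, $\kappa_T=\kappa_n$.

Call a vertex *inner* if it is neither the root nor a leaf. Splitting $v=\Theta v+\langle v\rangle\mathbf 1$ at each inner vertex gives

$$
\mu_T=\sum_{S}\ \prod_{T'\in T|S}\kappa_{T'} .
$$

Here $S$ runs over sets of inner vertices, and $T|S$ is the collection of pieces obtained by cutting $T$ at $S$. A cut vertex becomes a leaf of one piece and the root of another. Thus the moments and cumulants with at most $K$ edges determine each other.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Given $h,\phi,u,g$, there are causal functionals $F_{T,K}$ and functions $f_{T,K}$, independent of $N$ and $W$, such that the statements below hold whenever $\|W\|\le g$, $K\ge1$, and $\sigma\ge0$ satisfies $\delta:=C_0gH(\sigma)\le1$. Write $H=H(\sigma)$.*

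*(a) The response is the unique locally bounded solution of*

$$
y(t)=\lim_{K\to\infty}\sum_{|T|\le K}\kappa_T\,F_{T,K}[y](t). \tag{3}
$$

*The sum of order $K$ differs from $y(t)$ by at most $3He^{\sigma t}K^{\delta-1}$.*

*(b) Suppose a locally bounded signal $z$ satisfies the equation of order $K$ up to an error $\eta e^{\sigma t}$. Then $|z(t)-y(t)|\le(4\eta+10HK^{\delta-1})e^{\sigma t}$.*

*(c) In terms of moments,*

$$
\Big|y(t)-\sum_{|T|\le K}\mu_Tf_{T,K}(t)\Big|\le 2He^{\sigma t}K^{\delta-1}. \tag{4}
$$

Since $H(\sigma)\to0$ as $\sigma\to\infty$, every coupling strength is covered, and $\delta$ can be made arbitrarily small. The functionals are allowed to depend on $K$, as in any polynomial approximation of a function with a kink.

The proof rests on one approximation lemma. Let $\mathcal P_0\subset\mathcal P_1\subset\cdots$ be finite-dimensional spaces of bounded real functions on some set. Suppose that $\mathcal P_0$ consists of the constants and that $\mathcal P_j\mathcal P_k\subset\mathcal P_{j+k}$. Define

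$$
E_k(v)=\min_{p\in\mathcal P_k}\|v-p\|,\qquad [v]_\alpha=\sup_{k\ge0}\,(k+1)^\alpha E_k(v).
$$

**Lemma 1.** *There is an absolute constant $C_1\ge1$ such that, for every 1-Lipschitz $\phi$ and every $0<\delta\le1$,*

$$
[\phi(v)]_{1-\delta}\le C_1\delta^{-1}[v]_{1-\delta}.
$$

The proof is in Appendix A. The bound is linear in $v$ and preserves the exponent, so it can be iterated through a recurrent loop.

*Proof of Theorem 1.* Take $C_0=8C_1$, so that $gH\le1/8$. Fix $t$ and write $|f|_\sigma=\sup_{t'\le t}e^{-\sigma t'}\|f(t')\|$.

We first open the loop. For a locally bounded measurable signal $z$, define

$$
x^z=h*\phi\big(u\mathbf 1+zW\mathbf 1+W\Theta x^z\big),\qquad \mathcal F[z]=\langle x^z\rangle . \tag{5}
$$

Since $\|W\Theta\|\le2g$, the Picard iterations for (1) and (5) converge in $|\cdot|_\sigma$, uniformly in $W$. The same contraction estimate gives

$$
|y|_\sigma\le\frac{H}{1-gH}\le2H,\qquad
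|\mathcal F[z]-\mathcal F[z']|_\sigma\le\frac{gH}{1-2gH}|z-z'|_\sigma\le\tfrac12|z-z'|_\sigma .
$$

The identity $x=y\mathbf 1+\Theta x$ shows that $x^y=x$. Hence $y$ is the unique fixed point of $\mathcal F$.

Next we treat all networks at once. Regard $x^z(t)$ and $\zeta_T$ as bounded functions on the set of pairs $(W,i)$, where $W$ has any size, $\|W\|\le g$, and $i$ is a node. Let $\mathcal P_k$ be the span of the $\zeta_T$ with $|T|\le k$. Multiplying two such functions merges the roots of their trees, so Lemma 1 applies. Also $W\mathbf 1\in\mathcal P_1$ and $W\Theta\mathcal P_k\subset\mathcal P_{k+1}$. The latter gives $E_{k+1}(W\Theta v)\le2gE_k(v)$.

With $\mathcal N(v)=\max(\|v\|,[v]_{1-\delta})$, it follows that

$$
\mathcal N(W\mathbf 1)\le g,\qquad \mathcal N(W\Theta v)\le4g\,\mathcal N(v),\qquad
\mathcal N\big(\phi(u(t')+v)\big)\le1+C_1\delta^{-1}\mathcal N(v).
$$

Let $x^{(n)}$ be the Picard iterates of (5), starting from zero, and let $X_n=\sup_{t'\le t}e^{-\sigma t'}\mathcal N(x^{(n)}(t'))$. Each $E_k$ is a continuous seminorm, so it satisfies the triangle inequality for the time integral. Therefore

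$$
X_{n+1}\le H\Big(1+\frac{C_1g}{\delta}\big(|z|_\sigma+4X_n\big)\Big)=H+\tfrac18|z|_\sigma+\tfrac12X_n .
$$

Thus $X_n\le2H+|z|_\sigma/4$ for all $n$, and in the limit

$$
E_K(x^z(t))\le\big(2H+\tfrac14|z|_\sigma\big)e^{\sigma t}K^{\delta-1}. \tag{6}
$$

Define $F_{T,K}[z](t)$ as the coefficients of a best approximation to $x^z(t)$ from $\mathcal P_K$. They depend on $z$ only through its values on $[0,t]$. Averaging over $i$ shows that $\sum_T\kappa_TF_{T,K}[z](t)$ differs from $\mathcal F[z](t)$ by at most the right side of (6). Choosing $\sigma$ with $\delta<1$ identifies the limit in (3) with $\mathcal F$. Taking $z=y$ gives the error bound in (a).

For (b), we have

$$
|z-y|_\sigma\le\eta+\big(2H+\tfrac14|z|_\sigma\big)K^{\delta-1}+\tfrac12|z-y|_\sigma .
$$

Substitute $|z|_\sigma\le2H+|z-y|_\sigma$ and rearrange.

For (c), repeat the argument leading to (6) with $z=0$, with $W$ in place of $W\Theta$, and with $\xi_T$ in place of $\zeta_T$. ∎

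For linear nodes, iterating (5) gives

$$
\mathcal F[z]=h*u+\sum_{n\ge1}\kappa_n\,h^{*n}*z .
$$

Only chains remain, and the Laplace transform of $y=\mathcal F[y]$ is (2). For nonlinear nodes with all row sums equal to $w$, we get $\mathcal F[z]=h*\phi(u+wz)$, which is proportional feedback around a single node.

## III. Motif order needed for stable networks

Unless the coupling is weak, the bound in Theorem 1 grows with time. We now show that stability removes this growth, and we determine its cost. From here on $h(t)=e^{-t}$, which gives the firing-rate model

$$
\dot x=-x+\phi(u\mathbf 1+Wx),\qquad x(0)=0 .
$$

Let $\mathcal I$ be the smallest closed interval containing $0$ and the range of $\phi$. The set $\mathcal I^N$ is invariant. For $M\ge1$ and $0<\gamma\le1$, call the network *$(M,\gamma)$-stable* under $u$ if any two solutions in $\mathcal I^N$ satisfy

$$
\|x(t)-\tilde x(t)\|\le Me^{-\gamma(t-t')}\|x(t')-\tilde x(t')\|\qquad(t\ge t').
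$$

Every network with $\|W\|\le g<1$ is $(1,1-g)$-stable. Networks with much stronger coupling can be stable too.

Our lower bounds allow motifs of every shape. For a finite directed multigraph $F$, possibly with loops, define its count by

$$
\hom(F,W)=\sum_{\pi:V(F)\to\{1,\dots,N\}}\ \prod_{a\to b}W_{\pi(b)\pi(a)} .
$$

In particular $\mu_T=\hom(T,W)/N$. Two networks are *$K$-equivalent* if all counts with at most $K$ edges agree, including the number of nodes. It suffices to check connected motifs.

Let $\mathcal E_K$ be the supremum of $|y_W(t)-y_{W'}(t)|$ over all $t\ge0$ and all $K$-equivalent pairs of $(M,\gamma)$-stable networks with coupling at most $g$. No prediction from these counts has worst-case error below $\mathcal E_K/2$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) Given $\phi,u,g,\gamma$, there are functions $\tilde f_{T,K}$ such that every $(M,\gamma)$-stable network with $\|W\|\le g$ satisfies*

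$$
\sup_{t\ge0}\Big|y(t)-\sum_{|T|\le K}\mu_T\tilde f_{T,K}(t)\Big|\le A\,K^{-1/(1+Cg/\gamma)}\qquad(K\ge1).
$$

*The constant $A$ depends only on $g,\gamma,M$.*

*(b) Let $\phi(v)=v_+=\max(v,0)$, and let $u$ be the unit pulse on $[0,1]$. Suppose either that $g\le1/2$ and $\gamma=1-g$, or that $g\ge2$, $\gamma\le1/2$ and $M\ge M_0(g)$, where $M_0$ is given by Theorem 3. Then, for all sufficiently large $K$,*

$$
\mathcal E_K\ge K^{-1/(1+cg/\gamma)} .
$$

In the two regimes of (b), accuracy $\epsilon$ therefore requires motifs of order

$$
K=\epsilon^{-1-\Theta(g/\gamma)} .
$$

Recurrence changes the exponent at every nonzero coupling, and at strong coupling the exponent diverges as stability is lost.

*Proof.* (a) If $2C_0g\le1$, use (4) with $\sigma=0$ and $H=1$. Its exponent satisfies $1-C_0g\ge1/(1+2C_0g/\gamma)$.

Now suppose $2C_0g>1$. Let $x^{t'}$ be the solution started from rest at time $t'$. Grönwall's inequality gives $\|x^{t'}\|\le e^g$ on $[t',t'+1]$. Compare the solutions started at the successive times $t',t'-1,t'-2,\dots$, ending with $0$. Stability and a geometric sum give

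$$
\|x(t)-x^{t'}(t)\|\le\frac{2Me^g}{\gamma}\,e^{-\gamma(t-t')}. \tag{7}
$$

Take $t'=(t-\tau)_+$. The error in (7) is then $O(e^{-\gamma\tau})$, and it is zero if $t'=0$. Apply (4) to $x^{t'}$ with $\sigma=2C_0g$. Since $H=1/(1+\sigma)$, we have $\delta\le1/2$, so the truncation error is at most $2e^{\sigma\tau}K^{-1/2}$.

The choice $\tau=\log K/(2\sigma+2\gamma)$ makes both errors $O(K^{-1/(2+4C_0g/\gamma)})$. Finally, $2+4C_0g/\gamma\le1+6C_0g/\gamma$, so $C=6C_0$ works.

(b) We use Theorems 3 and 4 below. In the first regime every network is stable, and Theorem 4 gives $\mathcal E_K\ge K^{-1+c_1g-o(1)}$. This suffices if $c<c_1/2$.

In the second regime, Theorem 3 gives $\mathcal E_K\ge K^{-140\gamma/g}$. This suffices when $g/\gamma\ge280$ and $c\le1/280$. The class also contains every network with coupling at most $1/2$, so $\mathcal E_K\ge K^{-1+c_1/2-o(1)}$. This covers $g/\gamma<280$ when $c<c_1/560$. ∎

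Linear nodes behave very differently. On a window of length $\tau$, the chain with $n$ edges contributes at most $\tau(g\tau)^n/n!$. Taking $\tau=K/(2eg)$ in (7) gives an error $O(K2^{-K}+e^{-\gamma K/(2eg)})$, uniformly in time. Stable linear rate networks thus need only $O(\log(1/\epsilon))$ edges, with no spectral radius condition.

## IV. Strongly coupled networks that hide their response from small motifs

In this section and the next, $\phi(v)=v_+$ and $u$ is the unit pulse on $[0,1]$.

**Theorem 3.** *For every $g>1$ there is $M_0(g)\ge1$ such that, if $\gamma\le1/2$ and $M\ge M_0(g)$, then*

$$
\mathcal E_K\ge K^{-70\gamma/(g-1)}
$$

*for all sufficiently large $K$. The examples have in- and out-degrees at most 12.*

The networks compute the parity of many synaptic signs, while each layer slightly contracts perturbations.

*Proof.* **Construction.** Let $m\ge0$ be the least integer with $g^{m+1}\ge8$, and put

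$$
\lambda=\max(1,g/8),\qquad w=(\lambda-\gamma)g^{-m}.
$$

The network has columns $c\in\{0,1\}^n$, each carrying a sign $s_c=\pm1$. Each column has a source node with no recurrent input. The signal $z_{0,c}$ is $s_c$ times the activity of that node.

For $\ell=1,\dots,n$, column $c$ has a unit that receives $a=z_{\ell-1,c}$ and $b=z_{\ell-1,c'}$, where $c'$ is $c$ with coordinate $\ell$ flipped. The unit consists of nodes $x_k^j$, with $1\le k\le6$ and $0\le j\le m$. Define

$$
z^j=\tfrac12(x_1^j+x_2^j-x_3^j-x_4^j)+x_5^j-x_6^j,\qquad z_{\ell,c}=z^m .
$$

The recurrent inputs are as follows.

| Nodes | Recurrent input |
|---|---|
| $x_1^0,\ x_2^0$ | $\pm w(a+b)$ |
| $x_3^0,\ x_4^0$ | $\pm w(a-b)$ |
| $x_5^0,\ x_6^0$ | $\mp(\lambda-1)z^0$ |
| $x_k^j$, $j\ge1$ | $(1-\gamma)g\,x_k^{j-1}$ |

Finally, each column has a readout node with recurrent input $z_{n,c}/4$. Call this network $W(s)$. Each signal has coefficients of total absolute value at most 4. The row sums are therefore at most $\max\{8w,\,4(\lambda-1),\,(1-\gamma)g,\,1\}\le g$. The degrees are at most 12.

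**Stability.** For $u\ge0$ and nonnegative activities,

$$
\dot z^0=-z^0-\Psi\big((\lambda-1)z^0\big)+\Gamma(wa,wb),\qquad
\dot z^j=-z^j+(1-\gamma)g\,z^{j-1}\quad(j\ge1), \tag{8}
$$

where

$$
\Psi(v)=(u+v)_+-(u-v)_+,\qquad
\Gamma(a,b)=\tfrac12\big[\max(u,|a+b|)-\max(u,|a-b|)\big].
$$

The function $\Psi$ is odd and has slope at least 1. Writing $\Delta$ for the difference between two solutions,

$$
|\Delta\Gamma|\le\tfrac12\big(|\Delta a+\Delta b|+|\Delta a-\Delta b|\big)=\max(|\Delta a|,|\Delta b|).
$$

Let $D$ be the maximum of all source differences and all $g^{-j}|\Delta z^j|$. By (8), each of these quantities, say $d$, satisfies $\dot d\le-\lambda'd+(\lambda'-\gamma)D$ with $\lambda'\in\{1,\lambda\}$. Hence

$$
D(t)\le e^{-\gamma(t-t')}D(t')\le4e^{-\gamma(t-t')}\|\Delta x(t')\|.
$$

The inputs to the readouts and to the nodes $x_k^0$ differ by at most $2gD$. These nodes leak at rate 1 and $\gamma\le1/2$, so they obey the stability bound with prefactor $1+16g$. Each of the $m$ following stages replaces a prefactor $M'$ by at most $1+gM'$. This defines $M_0(g)$, independently of $n$ and $\gamma$.

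**Response.** For $\beta\ge0$ and signs $s,s'$,

$$
\Gamma(s\beta,s'\beta)=ss'(\beta-u/2)_+ .
$$

By induction, $z_{\ell,c}$ equals a function $\beta_\ell(t)\ge0$, independent of $s$ and $c$, times the product of the $2^\ell$ signs upstream. In particular $z_{n,c}=\beta_n\prod_{c'}s_{c'}$.

Changing the sign of $a$ or $b$ only permutes the activities within a unit. The summed activity outside the readouts is therefore independent of $s$. The readouts for the two parities differ by $h*\Psi(\beta_n/4)\ge h*\beta_n/4$.

After the pulse, $\beta_0(1+\tau)=(1-e^{-1})e^{-\tau}$. The amplitudes then obey a linear cascade with nonnegative initial values. Consequently

$$
(h*\beta_n)(1+\tau)\ge(1-e^{-1})\,r^nP(\tau),\qquad r=(1-\gamma/\lambda)(1-\gamma)^m .
$$

Here $P$ is the density of a sum of $L=2+n(m+1)$ independent exponential variables, each of mean at most 1. Markov's inequality gives $\int_0^{2L}P\ge1/2$, so $\max P\ge1/(4L)$. Readouts make up at least a fraction $1/(6L)$ of the nodes. At some time, the population responses of the two parities thus differ by at least a constant times $r^n/L^2$.

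**Motif counts.** Let $W^\pm$ be the disjoint union of all $W(s)$ with $\prod_cs_c=\pm1$. Both unions are $(M_0(g),\gamma)$-stable, and their responses differ as above.

Every weight of $W(s)$ is a constant or a constant times one sign. A connected motif with at most $K<2^n$ edges therefore has a count that is a polynomial in $s$ of degree less than $2^n$. Such a polynomial has the same sum over each parity class. So $W^+$ and $W^-$ are $K$-equivalent.

Take $n=\lfloor\log_2K\rfloor+1$. If $g\ge8$, then $m+1/\lambda=8/g$. If $g<8$, then $m+1/\lambda\le1+\log8/\log g\le24/(g-1)$. In both cases

$$
\log(1/r)\le2\gamma(m+1/\lambda)\le\frac{48\gamma}{g-1}.
$$

Since $48/\log2<70$, the factor $L^{-2}$ is absorbed for large $K$. ∎

## V. Weakly coupled networks and the accumulation of kinks

Theorem 3 needs $g>1$. A different mechanism works at every coupling. Let $\mathcal D_K(t)$ be the supremum of $|y_W(t)-y_{W'}(t)|$ over $K$-equivalent networks with coupling at most $g$, with no stability assumption.

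**Theorem 4.** *There is an absolute constant $c_1>0$ such that, for every fixed $g>0$, as $K\to\infty$,*

$$
\sup_t\mathcal D_K(t)\ge K^{-1+c_1g-o(1)} .
$$

*For every fixed $g>0$ and $t\ge2$ and all sufficiently large $K$, with absolute implied constants,*

$$
\mathcal D_K(t)=K^{-1}\exp\Big(\Theta\big(\sqrt{gt\log K}\big)\Big).
$$

The upper bound in the second statement is (4) with $\sigma=\sqrt{C_0g\log K/t}$. So (4) is optimal at fixed times, up to the constant in the exponential.

For the lower bounds we use the following lemma, proved in Appendix B. Here $E_K$ is taken over pairs $(W,i)$ with $\|W\|\le g$, and $\mathcal P_K$ is spanned by the $\xi_T$ with $|T|\le K$.

**Lemma 2.** $\mathcal D_K(t)=2E_K(x(t))$.

In particular, motifs other than converging trees do not reduce the worst-case error on this class.

*Proof of the lower bounds in Theorem 4.* **An operator that preserves bandwidth.** Let $\mathcal B_k$ be the bounded continuous functions on $\mathbb R$ whose Fourier transforms are supported in $[-k,k]$. Then $\mathcal B_j\mathcal B_k\subset\mathcal B_{j+k}$.

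Let $q(v)$ be the positive multiple of $v^{-3}\sin^4(v/4)$ with $\int_0^\infty vq(v)\,dv=1$. Define

$$
\chi(\theta)=\operatorname{sgn}\theta\int_0^\infty\min(|\theta|,v)\,q(v)\,dv,\qquad
p(v)=\frac1{\pi v^2}\int_0^\infty(1-\cos vv')\,q(v')\,dv' .
$$

We have $|\chi|\le1$ and $\chi''=-q\in\mathcal B_1$, so $\chi\in\mathcal B_1$. As in Pólya's criterion, the Fourier transform of $(1-\cos vv')/(\pi v^2)$ in $v$ is $(v'-|\theta|)_+$. Hence $p$ is an even probability density with characteristic function $1-\chi(|\theta|)$.

The function $v^2p(v)$ is continuous and positive for $v\ne0$, with a positive limit at infinity. So there is $c_1>0$ with $p(v)\ge2c_1v^{-2}$ for $|v|\ge1$. Set

$$
Sf(\theta)=\tfrac12\operatorname{sgn}\theta\int\big(f(\theta v)-f(0)\big)p(v)\,dv .
$$

This operator has norm at most 1, preserves continuity, and annihilates constants and odd functions.

It also preserves $\mathcal B_k$. Indeed, it maps $e^{i\omega\theta}$ to $-\frac12\chi(|\omega|\theta)\in\mathcal B_{|\omega|}$. For $k>0$, any $f\in\mathcal B_k$ is the bounded pointwise limit of $f((1-\epsilon)\theta)\operatorname{sinc}^2(\epsilon k\theta/2)$ as $\epsilon\to0$. These functions are absolutely convergent superpositions of exponentials with $|\omega|\le k$. Bounded pointwise limits commute with $S$ and preserve the support condition.

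**Layered networks.** Put $g_0=\min(g,1)$. A source node has activity $x_0=h*u\in[0,1]$. A node of type $\theta$ in layer 1 receives the weight $g_0\chi(\theta)$ from a source. A node of type $\theta$ in layer $n+1$ receives $gS$ applied to the activities of layer $n$, evaluated at $\theta$.

Let $f_1=\chi_+$ and $f_{n+1}=(Sf_n)_+$. During the pulse, layer 1 operates in the linear range of $\phi$. Its activity is therefore

$$
x_0+\chi(\theta)\,g_0h*(ux_0)+f_1(\theta)b_1,\qquad b_1=g_0h*((1-u)x_0).
$$

The operator $S$ removes the first two terms, and $b_1\ge0$ vanishes during the pulse. By induction, for $n\ge1$, layer $n+1$ has activity $x_0+f_{n+1}(\theta)b_{n+1}$, where $b_{n+1}=g\,h*b_n$. Explicitly,

$$
b_{n+1}(1+\tau)=(1-e^{-1})g_0g^n\frac{\tau^{n+1}e^{-\tau}}{(n+1)!},
$$

$$
f_{n+1}(\theta)=2^{-n}\int_{(0,\infty)^n}\chi_+(\theta v_1\cdots v_n)\prod_jp(v_j)\,dv_j .
$$

In layer 1, $\xi_T$ is $(g_0\chi)^{|T|}$ if $T$ is a star and zero otherwise. Since $S$ preserves bandwidth, $\xi_T\in\mathcal B_{|T|}$ as a function of $\theta$ in every layer.

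Each type is realized by a node of a finite network. Richter's theorem [14] states that the integral of a finite-dimensional integrable function against a probability measure is a finite convex combination of its values. Apply it, layer by layer, to $\chi$, $f_n$ and the $\xi_T$ with $|T|\le K$. This replaces $gS$ at each $\theta$ by finitely many weights of total absolute value at most $g$. The activity and these $\xi_T$ are unchanged. Consequently

$$
E_K(x(t))\ge b_{n+1}(t)\operatorname{dist}(f_{n+1},\mathcal B_K). \tag{9}
$$

**A test functional.** Fix an even Schwartz function $\Phi$ with $\Phi(0)=1$, whose Fourier transform is nonnegative and supported in $2\le|\omega|\le3$. Then $\Phi\le1$. The functional

$$
\Lambda(f)=\int f(\theta/K)\,\Phi''(\theta)\,d\theta
$$

vanishes on $\mathcal B_K$, and its norm is independent of $K$. Two integrations by parts give, for $b>0$,

$$
\int_0^\infty\chi(b\theta)\Phi''(\theta)\,d\theta=bJ(b),\qquad
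J(b)=\int_0^\infty q(v)\big(1-\Phi(v/b)\big)\,dv .
$$

The function $J$ is positive and continuous, and it has a positive limit at zero. Thus $J\ge c_2>0$ on $(0,1]$.

Insert the formula for $f_{n+1}$, with $b=v_1\cdots v_n/K$. The integrand is nonnegative, so we may keep only the region where all $v_j\ge1$ and $v_1\cdots v_n\le K$. This gives

$$
\Lambda(f_{n+1})\ge\frac{c_2c_1^n}{K}\int\prod_j\frac{dv_j}{v_j}=\frac{c_2}{K}\,\frac{(c_1\log K)^n}{n!}.
$$

By (9) and Lemma 2, there is an absolute constant $c_3>0$ such that, for all $n\ge1$ and $\tau>0$,

$$
\mathcal D_K(1+\tau)\ge\frac{c_3g_0}{K}\,\frac{(c_1g\log K)^n}{n!}\,\frac{\tau^{n+1}e^{-\tau}}{(n+1)!}.
$$

For the first statement, take $n=\lfloor c_1g\log K\rfloor$ and $\tau=n+1$. For the second, take $\tau=t-1\ge t/2$ and $n=\lfloor\sqrt{c_1g\tau\log K}\rfloor$. Both bounds follow from $n^n/n!\ge e^{n-1}/\sqrt n$. ∎

## Summary

The motif feedback formula of [1] extends to Lipschitz nonlinear nodes and arbitrary coupling once chains are replaced by converging trees. For stable firing-rate networks, one truncation order controls the error at all times. For threshold-linear nodes that order is $\epsilon^{-1-\Theta(g/\gamma)}$, in both the weak and strong regimes of Theorem 2. For each fixed $g>1$ and $M\ge M_0(g)$, Theorems 2 and 3 also show that the exponent is of order $1/\gamma$ as $\gamma\to0$.

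Several questions remain. We have not determined the exponent as $g$ increases to 1. The lower bounds are worst-case and use weights of both signs, and the weak coupling examples can have large out-degrees. The upper bounds assume exact motif statistics and make no claim about computational cost. Their rates depend on row sums, so they are not uniform in $N$ for dense networks with weights of size $N^{-1/2}$.

## Appendix A: Proof of Lemma 1

Below, $C$ denotes absolute constants. Put $\alpha=1-\delta$ and $A=[v]_\alpha$, which we may assume finite. Fix $L\ge1$.

Let $p_\ell$ be a best approximation to $v$ from $\mathcal P_{2^\ell-1}$, so that $p_0$ is constant. For $\ell\ge1$ put $a_\ell=\|p_\ell-p_{\ell-1}\|$. Then $a_\ell\le3A2^{-\alpha\ell}$, and

$$
B:=\sum_{\ell=1}^L2^\ell a_\ell\le6A\,2^{\delta L}/\delta .
$$

We claim that

$$
E_{6\cdot2^L}(\phi(p_L))\le CB2^{-L}. \tag{10}
$$

This is trivial if $B=0$. Otherwise put $\nu=2^L/B$. Fix a real Schwartz function $\omega$ of integral 1 whose Fourier transform is supported in $[-1,1]$. Let $\psi$ be the convolution of $\phi$ with $\nu\omega(\nu\,\cdot)$. Then $\|\phi-\psi\|\le C/\nu$.

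The derivative $\psi'$ is entire of exponential type $\nu$ and is bounded by $C$ on $\mathbb R$. Such a function satisfies $|\psi'(z)|\le Ce^{\nu|\operatorname{Im}z|}$ on $\mathbb C$ [15, Thm. 6.2.4]. Consider

$$
Q(t_1,\dots,t_L)=\psi\Big(p_0+\sum_\ell a_\ell t_\ell\Big).
$$

Let $R_\ell$ take the tail of the Chebyshev series in $t_\ell$ beyond degree

$$
k_\ell=\lceil2\nu a_\ell\rceil+L-\ell .
$$

We use the following standard bound [16, Thm. 8.2]. If a function is analytic and bounded by $Y$ in the ellipse with semiaxes $5/4$ and $3/4$, its Chebyshev tail beyond degree $k$ is at most $2Y2^{-k}$ on $[-1,1]$.

Let $U$ be a nonempty set of indices, with smallest element $j$. The operator $R_U=\prod_{\ell\in U}R_\ell$ annihilates $Q|_{t_j=0}$. When the variables in $U$ lie in the ellipse and the others are real,

$$
\big|Q-Q|_{t_j=0}\big|\le Ca_j\exp\Big(\tfrac34\nu\sum_{\ell\in U}a_\ell\Big).
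$$

Applying the tail bound to each variable in $U$ gives, on $[-1,1]^L$,

$$
|R_UQ|\le Ca_j\prod_{\ell\in U}2^{1-k_\ell}e^{3\nu a_\ell/4}\le Ca_j\prod_{\ell\in U}\eta_\ell,\qquad \eta_\ell=2^{1+\ell-L}.
$$

Since $\sum_\ell\eta_\ell\le4$, the polynomial $\tilde Q=\prod_\ell(I-R_\ell)Q$ satisfies

$$
|Q-\tilde Q|\le C\sum_ja_j\eta_j\prod_\ell(1+\eta_\ell)\le2Ce^4B2^{-L}.
$$

Substitute $t_\ell=(p_\ell-p_{\ell-1})/a_\ell$, or zero if $a_\ell=0$. Then $Q$ becomes $\psi(p_L)$, and $\tilde Q$ becomes an element of $\mathcal P_d$ with

$$
d=\sum_\ell2^\ell k_\ell\le2\nu B+\sum_\ell2^\ell(1+L-\ell)\le6\cdot2^L .
$$

This proves (10).

Since $\|\phi(v)-\phi(p_L)\|\le A2^{-\alpha L}$, we obtain $E_{6\cdot2^L}(\phi(v))\le CA2^{-\alpha L}/\delta$. For $k\ge12$, choose $L$ with $6\cdot2^L\le k<12\cdot2^L$. For $k<12$, use $E_k(\phi(v))\le E_0(v)\le A$. ∎

## Appendix B: Proof of Lemma 2

Averaging an approximation of $x(t)$ over nodes shows that $\mathcal D_K(t)\le2E_K(x(t))$. For the converse, put $\varepsilon=\mathcal D_K(t)/2$ and suppress $t$. Let $m(W)$ be the vector of normalized counts $m_F=\hom(F,W)/N$, over connected motifs with at most $K$ edges. This includes $m_\bullet=1$. All networks below have coupling at most $g$.

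**A linear predictor exists.** Take finitely many networks $W_j$ with rational weights and sizes $N_j$. Let $\nu$ be a nonzero rational vector with $\sum_j\nu_jm(W_j)=0$. Form two disjoint unions, one for each sign of $\nu_j$, using a number of copies of $W_j$ proportional to $|\nu_j|/N_j$. The unions are $K$-equivalent, so

$$
\Big|\sum_j\nu_jy_{W_j}\Big|\le\varepsilon\sum_j|\nu_j| .
$$

The constraints on $\nu$ have rational coefficients, so the inequality extends by density to real $\nu$. Linear programming duality then gives a vector $c$ with $|y_{W_j}-c\cdot m(W_j)|\le\varepsilon$ for all $j$.

Choose $c$ in the span of all the vectors $m(W)$ with $W$ rational. Once the list $W_j$ contains a spanning set, the admissible $c$ form a compact set. By the finite intersection property, one $c$ works for all rational networks. By continuity,

$$
|y_W-c\cdot m(W)|\le\varepsilon\qquad\text{for all }W. \tag{11}
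$$

**Only oriented trees are needed.** Replace each node by $R$ copies, and each weight by an $R\times R$ block with entries $W_{ij}/R$. This preserves $y$ and multiplies $m_F$ by $R^{|V(F)|-|E(F)|-1}$. Letting $R\to\infty$ shows that (11) remains true when all motifs other than oriented trees are dropped.

**Only converging trees are needed.** A *listener* of node $i$ is a new node with the same inputs as $i$ and no outputs. Give every node $R-1$ listeners. This preserves $y$, and it multiplies $m_F$ by $R^{k-1}$ when $F$ has $k$ sinks. By (11), the resulting polynomial in $R$ is bounded, so it equals its constant term. We may therefore drop all trees with more than one sink. The remaining trees are converging.

**From the population to a node.** Give a single node $i$ a number of listeners tending to infinity. Then $y\to x_i$ and $m_T\to\xi_T(i)$. Hence $|x_i-\sum_Tc_T\xi_T(i)|\le\varepsilon$ for every pair $(W,i)$, and so $E_K(x(t))\le\varepsilon$. ∎
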